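# Energy Optimality and Backlog Tails for Asynchronous Servers with Heavy-Tailed Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a slotted system in which $S$ asynchronous servers, each with finitely many modes, serve $N$ classes of Poisson traffic. A frame of service cannot be interrupted, and its length is not known in advance. Each length distribution has a tail index larger than 1, possibly infinite. The goal is to minimize average power while the backlog of each class has a prescribed power-law tail. We solve this problem for all known arrival rate vectors outside finitely many hyperplanes. A deterministic game identifies certain mode vectors as safe. The prescribed tails are achievable if and only if the safe vectors can carry the traffic, and the infimum power is the value of a linear program over these vectors. The converse covers all causal algorithms. In a single-class example with four servers and tail index $\alpha$, the best exponent is $\min\{\frac{3+\sqrt5}{2}(\alpha-1),\,2\alpha-1\}$, while the drift-plus-penalty ratio rule achieves at most $2(\alpha-1)$. When the tail indices are part of the input, approximating the best exponent is EXPTIME-hard, even in systems whose stability is decided by a small linear program.**

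## I. Introduction

A collection of heterogeneous servers draws jobs from a common set of queues. Whenever a server becomes free, it selects a mode and commits to it for one *frame*. The mode fixes the jobs taken, the energy used, and the distribution of the frame length. Occasionally a frame is very long. The other servers must then carry its load, which may force them into modes that can produce long frames of their own. We ask how well the queues can be controlled in such a system, and at what cost in power.

Neely [1] introduced the model with bounded, deterministic frame lengths. He showed that a drift-plus-penalty ratio rule comes within $O(1/V)$ of the minimum power needed for stability, with average backlog $O(V)$. The rule ignores the progress of frames at other servers, and so avoids an exponential state space. Wei and Neely [2] extended the method to random lengths whose residual lifetimes have uniformly bounded second moments. That assumption forces exponential tails, whereas measured processing times often follow power laws [3].

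With power laws, stability says little about backlog. For the first-come-first-served queue with $S$ identical servers, tail index $\alpha$ and non-integer load $\rho$, the delay tail has exponent $(S-\lfloor\rho\rfloor)(\alpha-1)$ [4][5]. Work in [6] treats two unequal servers, and [7] treats a boundary load. Recent work optimizes the response time tail of the M/G/$n$ queue [8]. For several queues with heavy-tailed *arrivals*, [9][10] determine when the max-weight algorithm gives finite mean delay. To our knowledge, the best tails achievable by a choice among non-preemptive modes have not been characterized.

This paper gives such a characterization for Poisson arrivals with known, generic rates. It finds all achievable vectors of tail exponents, and the minimum power for each (Theorems 1 and 2). The model also allows constraints on which modes may run together, as in switches and wireless networks [11]. Two further results show how the problem differs from the bounded case.

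- An optimal algorithm can force large backlogs to arise through long frames at different time scales. The best exponent can then be irrational even when all data are rational. The ratio rule can have infinite average backlog in a system where a finite average is possible (Theorem 5).
- The safe vectors can be approximated in exponential time, but no polynomial time algorithm approximates the best exponent within 1 (Theorem 6). The hard instances have tail indices that grow with their size.

Two ingredients draw on earlier work. Assigning a weight $\alpha-1$ to each rare large event is standard, and leads to the knapsack conditions of [10][12]. Here the available events depend on the scheduler's reactions, so the knapsack becomes a game. This game is related to the existential pebble game of finite model theory [13], whose known complexity [14][15] we use. Exponential time hardness of a different control problem, for closed queueing networks, is shown in [16].

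## II. Problem Formulation

Time is slotted, with $\tau\in\{0,1,2,\ldots\}$. Server $s$ has a finite set of modes $\mathcal M_s$. If it starts a frame in mode $m$ on slot $\tau$, it removes up to $\mu_{sn}(m)$ jobs from each queue $n$, is charged energy $e_s(m)\ge0$, and is occupied for $T_{sm}(\tau)\in\{1,2,\ldots\}$ slots. As in [1], the frame runs in full even if fewer jobs are present. Each $\mathcal M_s$ contains a null mode $0$, which lasts one slot and serves nothing.

On every slot, the vector of modes in use must lie in a nonempty set $\mathcal C\subseteq\prod_s\mathcal M_s$. This set is closed under replacing any coordinate by $0$. We call the system *unconstrained* if $\mathcal C$ is the full product, as in [1][2].

### A. Frame Length Assumptions

The variables $T_{sm}(\tau)$ are defined for all $s,m,\tau$, whether or not they are used. They are independent of each other and of the arrivals, and their distributions do not depend on $\tau$. Assume that the *tail index*

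$$\alpha_{sm}\triangleq\lim_{j\to\infty}\frac{-\log\Pr[T_{sm}>j]}{\log j}$$

exists and lies in $(1,\infty]$. A mode is *heavy* if its index is finite, and *light* otherwise. The *weight* of a heavy mode is $w=\alpha-1$. Let $w_0$ be the smallest weight, with $w_0=1$ if all modes are light.

The *age* of a frame is $0$ on its first slot and grows by one per slot. Decisions on slot $\tau$ may use independent randomness and everything observed before that slot, including which servers have just become free. All that is known about the length of an unfinished frame is that it exceeds the age.

### B. Queueing

Arrivals $a_n(\tau)$ are independent Poisson variables with means $\lambda_n>0$. Let $b_n(\tau)$ be the class $n$ service offered by frames that start on slot $\tau$. Initially all queues are empty and all servers are free. The dynamics are:

$$Q_n(\tau+1)=\max[Q_n(\tau)-b_n(\tau),0]+a_n(\tau).$$

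An algorithm *achieves* $\boldsymbol k\in(0,\infty)^N$ if, for every $n$:

$$\limsup_{Z\to\infty}\frac1Z\sum_{\tau<Z}\Pr[Q_n(\tau)>x]\le x^{-k_n+o(1)}\quad\text{as }x\to\infty.\tag{1}$$

Its average power is the $\limsup$ of its expected energy per slot. Define $p^{opt}(\boldsymbol\lambda,\boldsymbol k)$ as the infimum average power over algorithms that achieve $\boldsymbol k$. Define $\kappa$ as the supremum of all $k$ for which $(k,\ldots,k)$ is achievable.

By Markov's inequality, a finite average backlog in queue $n$ requires (1) with $k_n=1$. Our algorithm satisfies the tail bound uniformly in time, so all its moments of order below $k_n$ are bounded.

### C. Effective Rates

For $\boldsymbol m\in\mathcal C$, define:

$$\gamma_n(\boldsymbol m)\triangleq\sum_s\frac{\mu_{sn}(m_s)}{\mathbb E[T_{sm_s}]},\qquad p(\boldsymbol m)\triangleq\sum_s\frac{e_s(m_s)}{\mathbb E[T_{sm_s}]}.$$

A set $\mathcal A\subseteq\mathcal C$ *supports* a set of classes if some probability distribution $\pi$ on $\mathcal A$ satisfies $\sum_{\boldsymbol m}\pi(\boldsymbol m)\gamma_n(\boldsymbol m)\ge\lambda_n$ for all these classes.

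We call $\boldsymbol\lambda$ *generic* if, whenever such inequalities can be satisfied, they can be satisfied strictly. Each choice of $\mathcal A$ and of the classes defines a closed polyhedron of supported rate vectors, and only its boundary is excluded. Thus all vectors outside finitely many hyperplanes are generic. For identical single-mode servers and one class, non-integer loads are generic.

## III. Optimality over Safe Mode Vectors

### A. The Holding Game

Fix $\boldsymbol\lambda$ and $\boldsymbol k$. The game is played by the scheduler and nature. A *position* consists of:

- a set $H$ of *held* servers, with a heavy mode and a *log-age* $u_s>0$ for each $s\in H$;
- a *scale* $t$ and a *cost* $c$.

We set $u_s=0$ for $s\notin H$. Play starts at the *root*, where $H=\emptyset$ and $t=c=0$. Every class is *due* at the root. At other positions, class $n$ is due if $c<k_nt$.

A *menu* is a nonempty set of mode vectors that vanish on $H$ and that lie in $\mathcal C$ when the held modes are filled in. It is *legal* if it supports the due classes. Each round has two steps.

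1. The scheduler offers a legal menu. It loses if there is none.
2. Nature makes a *move* $(\boldsymbol m,H',t')$. Here $\boldsymbol m$ is on the menu and $t'>0$. The set $H'$ consists of any subset of $H$, together with at least one server that has a heavy mode in $\boldsymbol m$.

The next position holds $H'$ in the corresponding modes and has scale $t'$. Writing $\alpha_s$ for the index of the mode held at $s$, its log-ages and cost are:

$$u_s'=\max[u_s,t']\quad(s\in H'),\qquad c'=c+\sum_{s\in H'}\alpha_s(t'-u_s)^+-t'.\tag{2}$$

The scheduler wins if nature has no move or if play lasts forever. We consider only positions reachable from the root. Multiplying all log-ages, scales and costs by one positive constant does not change the game.

To interpret the rules, let $X$ be large. A position stands for an event, present on a fraction $X^{-c}$ of all slots, in which each held frame has age about $X^{u_s}$. Such a frame lasts another $X^{t'}$ slots with probability about $X^{-\alpha_s(t'-u_s)^+}$. The resulting event covers about $X^{t'}$ slots, which explains the last term in (2). Neglecting class $n$ builds a backlog of order $X^t$, and (1) permits this only if $c\ge k_nt$.

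Each time a server enters the held set, we say that a new frame is created. Define $K\triangleq\max[2,\max_nk_n/w_0]$.

**Lemma 1:** Consider a play of $R$ rounds, with scales $t_j$ and costs $c_j$. Let $i$ range over the frames created, and let $U_i$ be the last log-age held by frame $i$. Then:

$$c_R=\sum_i\alpha_iU_i-\sum_{j=1}^Rt_j\ \ge\ \sum_iw_iU_i.\tag{3}$$

Also $c_j-c_{j-1}\ge w_0t_j$. If some class is due after round $j$, then:

$$c_{j-1}\le(1-1/K)\,c_j.\tag{4}$$

*Proof:* The equality in (3) follows by summing (2). Round $j$ creates a frame with $U_i\ge t_j$, so $\sum_jt_j\le\sum_iU_i$. That frame contributes $\alpha_it_j$ to (2), which gives $c_j-c_{j-1}\ge w_0t_j$. If a class is due, then $t_j>c_j/\max_nk_n$, and (4) follows. □

Let $\mathcal L_0=\emptyset$. Let $\mathcal L_{j+1}$ be the set of positions at which every legal menu allows a move into $\mathcal L_j$. These sets increase with $j$. Positions in their union are *losing*, and all others are *winning*.

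There are finitely many menus. Hence every winning position has a legal menu from which all moves lead to winning positions. Call such a menu *good*. If no class is due, then $\{\boldsymbol0\}$ is good.

A vector $\boldsymbol m\in\mathcal C$ is *safe* if every move from the root that uses $\boldsymbol m$ leads to a winning position. Let $\mathcal G(\boldsymbol k)$ be the set of safe vectors.

### B. Achievable Tails and Minimum Power

**Theorem 1:** Suppose $\boldsymbol\lambda$ is generic. Then $\boldsymbol k$ is achievable if and only if $\mathcal G(\boldsymbol k)$ supports all classes.

**Theorem 2:** Suppose $\boldsymbol\lambda$ is generic and $\boldsymbol k$ is achievable. Then $p^{opt}(\boldsymbol\lambda,\boldsymbol k)$ is the value of the following linear program:

$$\begin{aligned}\text{Minimize:}\quad&\textstyle\sum_{\boldsymbol m}\pi(\boldsymbol m)p(\boldsymbol m)\\ \text{Subject to:}\quad&\textstyle\sum_{\boldsymbol m}\pi(\boldsymbol m)\gamma_n(\boldsymbol m)\ge\lambda_n\quad\forall n\\ &\pi\text{ is a probability distribution on }\mathcal G(\boldsymbol k)\end{aligned}\tag{5}$$

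Both theorems follow from Theorem 3 in Section IV and Theorem 4 in Section V.

Replacing $\mathcal G(\boldsymbol k)$ by $\mathcal C$ in (5) gives the usual program for minimum power subject to stability. A tail requirement therefore acts only by deleting mode vectors. In particular, minimum power takes finitely many values as $\boldsymbol k$ varies. For example, with one server and one class, a heavy mode is safe exactly when $k\le\alpha-1$.

### C. Relation to Spare Server Conditions

Call a set $F$ of servers a *cut* if the vectors that vanish on $F$ do not support all classes.

**Corollary 1:** Suppose the system is unconstrained, $\boldsymbol\lambda$ is generic, and $\mathcal C$ supports all classes. Suppose all non-null modes of server $s$ have the same index $\alpha_s$. Then:

$$\kappa=\min_{F\text{ a cut}}\ \sum_{s\in F}(\alpha_s-1).$$

For a finite common exponent $k\le\kappa$, every vector is safe.

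*Proof:* Suppose $k$ is at most the stated minimum. If the classes are due at a position other than the root, then (3) and $u_s\ge t$ give $\sum_{s\in H}(\alpha_s-1)<k$. Thus $H$ is not a cut, and a legal menu exists. No position is losing.

Now suppose a cut $F$ has total weight below $k$. Nature always uses scale 1 and keeps $H\subseteq F$. The cost is then the weight of $H$, so all classes remain due. Every legal menu uses a server in $F\setminus H$, which nature adds to $H$. When $H=F$ there is no legal menu. □

For identical servers this gives $(S-\lfloor\rho\rfloor)(\alpha-1)$, the exponent found for first-come-first-served in [5]. Section VI shows that no such formula holds when the tail depends on the mode.

## IV. The Dynamic Algorithm

Assume $\boldsymbol\lambda$ is generic and (5) is feasible. Fix $\epsilon>0$.

For the root, choose a distribution on $\mathcal G(\boldsymbol k)$ that satisfies the rate constraints of (5) strictly and is within $\epsilon/2$ of optimal. Mixing an optimal distribution with a strictly feasible one gives such a choice.

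For every other winning position $P$, choose a good menu, and a distribution $\pi_P$ on it that strictly supports the due classes. Use $\{\boldsymbol0\}$ if no class is due. Finitely many distributions suffice, so there is a $\sigma>0$ such that every due class $n$ receives rate at least $\lambda_n+\sigma$.

### A. The Block Decisions

Divide time into blocks of $L$ slots, and let $g=\lceil L/\log L\rceil$. Let $H[r]$ be the set of servers that, at the start of block $r$, are still running a frame from an earlier block. If $H[r]\neq\emptyset$, let $r-d$ be the latest block in which one of these frames started. Call $d\ge1$ the *lag* of block $r$.

- **Position.** If $H[r]=\emptyset$, then $P[r]$ is the root. If one of the unfinished frames is light, the block has no position. Otherwise, $P[r]$ is obtained from $P[r-d]$ by the move
$$\big(\boldsymbol m[r-d],\ H[r],\ 1+\lfloor\log_2d\rfloor\big).$$
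- **Modes.** Draw $\boldsymbol m[r]$ from $\pi_{P[r]}$. If the block has no position, set $\boldsymbol m[r]=\boldsymbol0$.
- **Service.** Each server outside $H[r]$ runs frames of mode $m_s[r]$ back to back, starting them only in the first $L-g$ slots of the block. All other free slots are spent in the null mode.

The move in the first step is valid. Indeed, $\boldsymbol m[r-d]\ne\boldsymbol0$, so block $r-d$ has a position. Each frame counted in $H[r]$ either was held at that position or started in block $r-d$, and at least one is of the second kind. By induction, every $P[r]$ is winning. The definition of a menu ensures that the modes in use always lie in $\mathcal C$.

### B. Performance Analysis

Suppose server $s$ were free and were assigned mode $m\neq0$ in block $r$. Let $N_{sm}[r]$ be the number of frames it would start. Let $J_{sm}[r]$ be the number of later block starts at which its last frame would still be running. These pairs are independent over $(s,m,r)$, and:

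$$\Pr[J_{sm}\ge j]\le L\Pr[T_{sm}>(j-1)L+g].\tag{6}$$

All indices exceed 1. Thus (6) and the elementary renewal theorem give, as $L\to\infty$:

$$\mathbb E[J_{sm}]\to0,\qquad\mathbb E[N_{sm}]/L\to1/\mathbb E[T_{sm}].\tag{7}$$

**Lemma 2:** For fixed $L$, the probability that block $r$ has a position of cost at least $y$ is at most $2^{-y+o(y)}$, uniformly in $r$.

*Proof:* Fix $\eta\in(0,1)$. By (6), there is a constant $C\ge1$ such that every heavy mode satisfies:

$$\Pr[J\ge2^{U-1}]\le C\,2^{-(\alpha-\eta w)U}\quad\forall U\ge1.$$

Trace $P[r]$ back to the root. This gives blocks $r_0<\cdots<r_R=r$ and a play with integer scales $t_j$, where $2^{t_j-1}\le r_j-r_{j-1}<2^{t_j}$.

Fix such a play, with cost $c$. There are at most $2^{\sum_jt_j}$ choices of the blocks. For each choice, a frame $i$ created in round $j$, at server $s$ in mode $m$, requires $J_{sm}[r_{j-1}]\ge2^{U_i-1}$. Different frames involve different, independent variables. By (3), the probability of the play is at most:

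$$C^{SR}\,2^{\sum_jt_j-\sum_i(\alpha_i-\eta w_i)U_i}\le C^{SR}\,2^{-(1-\eta)c}.$$

Every position before the last has a due class, since its menu is not $\{\boldsymbol0\}$. As $c_1\ge w_0$, inequality (4) gives $R=O(\log(2+c))$. Also $t_j\le c/w_0$. Hence only $2^{O(\log^2(2+y))}$ such plays have cost in $[y,y+1)$. Summing gives the bound $2^{-(1-\eta)y+o(y)}$, and $\eta$ is arbitrary. □

Call a block *bad for class $n$* unless it has a position at which $n$ is due.

**Lemma 3:** Fix $\delta>0$, and take $L$ so large that $\sum_{s,m}\mathbb E[J_{sm}]\le\delta/4$. Uniformly over intervals of at most $x$ blocks, the probability that more than $2\delta x$ of the blocks are bad for class $n$ is at most $x^{-k_n+o(1)}$.

*Proof:* Fix $\eta\in(0,1)$ and let $z=\lceil x^{1-\eta}\rceil$. Every bad block has a lag.

A bad block with lag above $z$ either has a position of cost at least $k_n\log_2z$, or contains a light frame started more than $z$ blocks earlier. By Lemma 2 and (6), this has probability at most $z^{-k_n+o(1)}$. By Markov's inequality, the interval contains more than $\delta x$ such blocks with probability at most $z^{-k_n+o(1)}$.

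The number of blocks with lag at most $z$ is bounded by $\sum_{r}\sum_{s,m}\min[J_{sm}[r],z]$, where $r$ ranges over the interval and the $z$ blocks before it. The terms are independent and lie in $[0,z]$, and their sum has mean at most $\delta x/2$. By the Chernoff bound, the sum exceeds $\delta x$ with probability at most $e^{-\delta x/(6z)}$. Since $\eta$ is arbitrary, the result follows. □

**Theorem 3:** Suppose $\boldsymbol\lambda$ is generic and (5) is feasible. For every sufficiently large $L$, the algorithm satisfies:

(a) Its average power is at most the value of (5) plus $\epsilon$.

(b) For every $n$, $\ \sup_\tau\Pr[Q_n(\tau)>x]\le x^{-k_n+o(1)}$.

*Proof:* (a) We have $\Pr[H[r]\ne\emptyset]\le\sum_{s,m}\mathbb E[J_{sm}]$, which tends to zero with $L$. Energy per slot is bounded. By (7) and $g/L\to0$, the expected energy per slot in a root block tends to the objective value of the root distribution.

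(b) Fix $n$. Let $A[r]$ and $B[r]$ be its arrivals and offered service in block $r$, and let $B^{max}$ be a constant bound on $B[r]$. By (7), for large $L$, the conditional mean of $B[r]$ given the past is at least $(\lambda_n+\sigma/2)L$ whenever block $r$ is not bad. Choose $\delta>0$ so that, for all classes:

$$(1-4\delta)(\lambda_n+\sigma/2)\ge\lambda_n+\sigma/4.$$

Fix $r$, and let $I_y$ denote the $y$ blocks just before it. Apply Lemma 3 to the lengths $x,2x,4x,\ldots$, truncating intervals at time 0. Outside an event of probability $x^{-k_n+o(1)}$, every $I_y$ with $x\le y\le r$ has at most $4\delta y$ bad blocks.

By the Azuma and Chernoff inequalities, the following also holds outside an event of probability $e^{-\Omega(x)}$. For all these $y$, the service $B(I_y)$ is within $\sigma Ly/8$ of the sum of its conditional means, and $A(I_y)\le(\lambda_n+\sigma/8)Ly$. Together these facts give $B(I_y)\ge A(I_y)$ for $x\le y\le r$.

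The backlog at block starts obeys $Q[r+1]\le\max[Q[r]-B[r],0]+A[r]$. Iterating gives:

$$Q[r]\le B^{max}+\max_{0\le y\le r}\,[A(I_y)-B(I_y)].$$

Outside the exceptional events, the backlog throughout block $r$ is therefore at most $B^{max}$ plus the arrivals in blocks $\max[r-x,0],\ldots,r$. This is $O(x)$ except with probability $e^{-\Omega(x)}$. □

## V. The Converse

Fix any algorithm that achieves $\boldsymbol k$. We show that its behavior supplies a legal menu at every position it visits often enough. Genericity is not needed in this section.

Time averages need not converge, so fix a free ultrafilter on the positive integers. For a process $Y(\tau)$ with bounded expectations, let $\langle Y\rangle$ be the limit of $\frac1Z\sum_{\tau<Z}\mathbb E[Y(\tau)]$ along it. This average is linear, monotone, invariant under time shifts, and at most the $\limsup$. We identify events with their indicators. Write $f\gtrsim X^{-c}$ for $f\ge X^{-c-o(1)}$.

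For a position $P$, let $E_P(\tau)$ be the event that on slot $\tau$ each held server $s$ is in a frame of its held mode with age at least $X^{u_s}$. Say that $P$ *occurs* along a sequence $X\to\infty$ if $\langle E_P\rangle\gtrsim X^{-c}$ along that sequence.

Let $\boldsymbol m^\ell(\tau)$ be the vector of modes in use on slot $\tau$, with every frame of age at least $\ell$ replaced by $0$.

**Lemma 4:** Let $F(\tau)$ be an event determined by the observations and decisions up to the start of slot $\tau$, including that slot's decisions, with $\langle F\rangle\gtrsim X^{-c}$. Suppose that on $F(\tau)$ each server $s$ in a fixed set is in a frame of a fixed heavy mode, with $1+\text{age}\ge X^{u_s}$. Let $t>0$ and $W=\lceil X^t\rceil$. Let $F^+(\tau)$ be the event that $F(\tau)$ holds and all these frames are still running on slot $\tau+2W$. Then:

$$\langle F^+\rangle\gtrsim X^{-c-\sum_s\alpha_s(t-u_s)^+}.$$

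*Proof:* The probability that some frame has age above $X^M$ is at most $\sum_{s,m}\sum_{j>X^M}\Pr[T_{sm}>j]$. This is $o(X^{-c-1})$ for a large constant $M$, so we may discard that event.

Given the observations, the unfinished frames have independent lengths. A frame of age $a\le X^M$ survives with probability:

$$\frac{\Pr[T>a+2W]}{\Pr[T>a]}=\left(\frac{1+a}{1+a+2W}\right)^{\alpha_s}X^{o(1)}\gtrsim X^{-\alpha_s(t-u_s)^+}.$$

The $o(1)$ term is uniform in $a$, because all arguments are bounded by a power of $X$. □

**Lemma 5:** Fix $\ell$, a position $P$ of cost $c$, and a vector $\boldsymbol m$ allowed on a menu at $P$. Suppose $\langle E_P\cap\{\boldsymbol m^\ell=\boldsymbol m\}\rangle\gtrsim X^{-c}$ along a sequence. Then every position $P'$ reached by a move $(\boldsymbol m,H',t')$ occurs along that sequence.

*Proof:* Apply Lemma 4 to $F=E_P\cap\{\boldsymbol m^\ell=\boldsymbol m\}$, the servers in $H'$, and $W=\lceil X^{t'}\rceil$. If $F^+(\tau-j)$ holds with $W\le j<2W$, then $E_{P'}(\tau)$ holds.

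Fix a server in $H'\setminus H$. Each such slot $\tau-j$ is among the first $\ell$ slots of the frame that this server is running on slot $\tau$. Hence, on every sample path:

$$\sum_{j=W}^{2W-1}F^+(\tau-j)\le\ell\,E_{P'}(\tau).$$

Thus $\langle E_{P'}\rangle\ge(W/\ell)\langle F^+\rangle\gtrsim X^{-c'}$, by (2). □

Define $\theta_\ell\triangleq\min_{s,m}\mathbb E[\min[T_{sm},\ell]]/\mathbb E[T_{sm}]$, which tends to 1. The supported rates form finitely many closed polyhedra. So for all large $\ell$, any menu that supports a set of classes at rates $\theta_\ell\boldsymbol\lambda$ also supports it at rates $\boldsymbol\lambda$. Fix such an $\ell$.

**Lemma 6:** Suppose a position $P$ other than the root occurs. Then there is a legal menu at $P$ such that, along a subsequence, every $\boldsymbol m$ on it satisfies $\langle E_P\cap\{\boldsymbol m^\ell=\boldsymbol m\}\rangle\gtrsim X^{-c}$.

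*Proof:* Apply Lemma 4 to $F=E_P$, with $t$ the scale of $P$. Since $u_s\ge t$ for all held servers, $\langle F^+\rangle\gtrsim X^{-c}$. Define the distribution:

$$\pi_X(\boldsymbol m)\triangleq\frac1{W\langle F^+\rangle}\sum_{j=0}^{W-1}\big\langle F^+(\tau)\cap\{\boldsymbol m^\ell(\tau+j)=\boldsymbol m\}\big\rangle.$$

Pass to a subsequence on which $\pi_X\to\pi$, and let $\mathcal A$ be the support of $\pi$. Once $X^t\ge\ell$, the held servers appear as $0$ in $\boldsymbol m^\ell$, so $\mathcal A$ is a menu. The event $F^+(\tau)$ implies $E_P(\tau+j)$, which gives the stated bound for each $\boldsymbol m\in\mathcal A$. It remains to show that $\mathcal A$ is legal.

Let class $n$ be due. Let $A$ and $B$ be its arrivals and offered service over $[\tau,\tau+W)$. Since $Q_n(\tau+W)\ge A-B$, for any $\delta>0$:

$$B\ge A-\delta W-A\cdot1\{Q_n(\tau+W)>\delta W\}.\tag{8}$$

The variable $A$ is independent of $F^+(\tau)$, with mean $\lambda_nW$ and second moment $O(W^2)$. By (1) and $c<k_nt$:

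$$\langle Q_n>\delta W\rangle\le X^{-k_nt+o(1)}=o(\langle F^+\rangle).$$

Multiply (8) by $F^+$, average, and apply the Cauchy–Schwarz inequality to the last term. Since $\delta$ is arbitrary:

$$\langle BF^+\rangle\ge(\lambda_n-o(1))\,W\langle F^+\rangle.\tag{9}$$

A frame started in $[\tau,\tau+W-\ell]$ appears in $\boldsymbol m^\ell$ for $\min[T,\ell]$ slots of the window. Its length is independent of the pair consisting of $F^+(\tau)$ and the decision to start it, because these involve only the lengths of earlier frames. Its expected contribution to $\sum_j\gamma_n(\boldsymbol m^\ell(\tau+j))$ is therefore at least $\theta_\ell$ times the service it offers. Frames started later in the window offer $O(\ell)$ service in total. Hence:

$$\sum_{\boldsymbol m}\pi_X(\boldsymbol m)\gamma_n(\boldsymbol m)\ge\theta_\ell\frac{\langle BF^+\rangle}{W\langle F^+\rangle}-O(\ell/W).\tag{10}$$

By (9), $\pi$ gives each due class rate at least $\theta_\ell\lambda_n$. The choice of $\ell$ makes $\mathcal A$ legal. □

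**Theorem 4:** If an algorithm achieves $\boldsymbol k$, then (5) is feasible and the algorithm's average power is at least its value.

*Proof:* We first show by induction on $j$ that no position in $\mathcal L_j$, other than possibly the root, occurs. If such a position in $\mathcal L_{j+1}$ occurred, Lemma 6 would supply a legal menu. Nature has a move from that menu into $\mathcal L_j$, and the resulting position would occur by Lemma 5.

Now let $\pi^\ell(\boldsymbol m)=\langle\boldsymbol m^\ell=\boldsymbol m\rangle$. If $\pi^\ell(\boldsymbol m)>0$, then Lemma 5 at the root shows that every position reached through $\boldsymbol m$ occurs. All of them are therefore winning, and $\boldsymbol m$ is safe.

The argument for (8)–(10), with $F^+$ the sure event and $W\to\infty$, gives $\sum_{\boldsymbol m}\pi^\ell(\boldsymbol m)\gamma_n(\boldsymbol m)\ge\theta_\ell\lambda_n$ for all $n$.

The first $\ell$ slots of a frame contribute to $\sum_\tau p(\boldsymbol m^\ell(\tau))$ at most the energy of that frame, in expectation. Its later slots are counted as null slots. Thus $\sum_{\boldsymbol m}\pi^\ell(\boldsymbol m)p(\boldsymbol m)$ exceeds the average power by at most:

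$$\sum_{s,m}e_s(0)\sum_{j\ge\ell}\Pr[T_{sm}>j].$$

This vanishes as $\ell\to\infty$. Any limit point of $\pi^\ell$ is feasible for (5), with objective at most the average power. □

## VI. A Four-Server Example

Consider an unconstrained system with one class and $\lambda=5/2$. Apart from null modes, the servers have the following options.

- Servers 1 and 2 are *ordinary*. Each has one heavy mode, which serves 2 jobs.
- Servers 3 and 4 each have a *slow* mode, which serves 1 job in exactly one slot, and a heavy *fast* mode, which serves 4 jobs.

All heavy modes have mean length 2 and index $\alpha=1+w$. Thus fast modes have rate 2 and the others have rate 1, and $\lambda$ is generic. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 5:** In this system:

(a) $\kappa=\min\{\varphi^2w,\ 2w+1\}$.

(b) Suppose servers 3 and 4, when free, choose the fast mode whenever $Q(\tau)$ exceeds a fixed threshold. Then no $k>2w$ is achieved.

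*Proof:* For $k>2w$, define $\beta=w/(k-w)\in(0,1)$. Solving a quadratic shows that $k\le2w+w\beta$ if and only if $k\le\varphi^2w$.

*Achievability in (a).* Let $k=\min\{\varphi^2w,2w+1\}$, so that $2w<k<3w$. By (3), the class can be due only if $|H|\le2$. The scheduler offers a single vector:

- If the class is not due, it offers $\boldsymbol0$.
- If the class is due and $|H|\le1$, every free server runs at rate 1.
- If the class is due, $|H|=2$ and $H\neq\{3,4\}$, one free server runs fast and the other runs at rate 1.

These menus are legal. It remains to show that the class is never due when $H=\{3,4\}$.

Such a position can be reached only from a due position that holds an ordinary server and, say, server 3. Let that position have scale $t$ and cost $c$, and let server 3 have log-age $u$. By (3), $w(u+t)\le c<kt$. Hence $t>\beta u$ and $c\ge w(1+\beta)u$. The next cost satisfies:

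$$c'=c+\alpha(t'-u)^++wt'\ \ge\ \big(w+\min\{w(1+\beta),\alpha\}\big)t'\ \ge\ kt'.$$

So the root is winning, and Theorem 1 applies.

*Converse in (a).* Let $k>\min\{\varphi^2w,2w+1\}$. Slow modes give total rate at most 2, so every legal menu at a due position contains a heavy mode.

Until a fast mode is offered, nature accumulates ordinary servers at scale 1. The cost is at most $2w<k$, so a fast mode must eventually be offered, say at server 3. Nature holds that server alone at a very large scale. After rescaling, $t=u_3=1$ and $c=w+\eta$, with $\eta\ge0$ as small as desired.

If the next menu uses the fast mode of server 4, nature holds $\{3,4\}$ at scale 1. The cost is $2w+\eta<k$, and there is no legal menu.

Otherwise, nature holds server 3 and an ordinary server, at a scale $\beta'\in(\beta,1)$. The cost is $w+\eta+w\beta'$, which is below $k\beta'$ for small $\eta$. Now the fast mode of server 4 must be offered. Nature holds $\{3,4\}$ at a scale $t'\ge1$, with cost:

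$$c'=w+\eta+w\beta'+\alpha(t'-1)+wt'.$$

If $k>\varphi^2w$, take $t'=1$, with $\beta'$ close to $\beta$. If $k>2w+1$, take $t'$ large. In both cases $c'<kt'$, and the scheduler loses.

*Part (b).* Suppose such an algorithm achieves $k>2w$. A slow frame on slot $\tau$ is followed by a fast one whenever $a(\tau)$ exceeds the threshold. This event has a fixed positive probability and is independent of all earlier decisions and all frame lengths.

The ordinary servers cannot carry the load, so one of the others, say server 3, starts fast frames with positive frequency. By Lemma 5, the position $P$ with $H=\{3\}$, $t=1$ and $c=w$ occurs.

The menu supplied by Lemma 6 must use server 4. If it does so in the slow mode, then Lemma 4 and the observation above still give $\langle E_P\cap\{m_4^\ell=\text{fast}\}\rangle\gtrsim X^{-w}$. Passing to a subsequence fixes the other coordinates of $\boldsymbol m^\ell$. By Lemma 5, the position with $H=\{3,4\}$, $t=1$ and $c=2w$ occurs. It has no legal menu, contradicting Lemma 6. □

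The ratio rule minimizes $(Ve_s(m)-Q(\tau)\mu_s(m))/\mathbb E[T_{sm}]$ at each free server, so part (b) applies to it for every $V$. When $(5-\sqrt5)/2<\alpha<3/2$, its average backlog is infinite, while Theorem 3 gives an algorithm with a finite average.

The better algorithm is deliberately slow to react. In this range of $\alpha$, if server 3 has been occupied for $x$ slots, server 4 withholds its fast mode until an ordinary server has been occupied for at least about $x^{1/\varphi}$ slots.

## VII. Computational Complexity

In this section the system is unconstrained. The input lists the modes, with rational rates, mean lengths and finite indices. Because $\gamma_n$ is a sum over servers, whether $\mathcal C$ supports all classes is decided by a linear program of polynomial size.

We use the following known result. Given directed graphs $A,B$ and an integer $z\geq1$, a *$z$-pebble strategy* is a nonempty family $\mathcal F$ of partial homomorphisms from $A$ to $B$ with two properties. It is closed under restriction. Further, for every $f\in\mathcal F$ defined on fewer than $z$ vertices and every vertex $x$ of $A$, some extension of $f$ in $\mathcal F$ is defined at $x$. Deciding whether such a family exists is EXPTIME-complete when $z$ is part of the input ([14]; for directed graphs, [15, Lemma 5]). We may assume $z$ is at most the number of vertices of $A$.

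**Theorem 6:** (a) Given rational $\boldsymbol k$ and $\epsilon\in(0,1]$, one can compute in exponential time a set $\hat{\mathcal G}$ such that:

$$\mathcal G((1+\epsilon)\boldsymbol k)\subseteq\hat{\mathcal G}\subseteq\mathcal G(\boldsymbol k).$$

(b) Approximating $\kappa$ within additive error 1 is EXPTIME-hard, even if $\boldsymbol\lambda$ is generic and every non-null mode serves one job.

*Proof:* (a) Let $\rho=1+\xi$, where $0<\xi\le1/(2K)$ is a rational of polynomial size with:

$$(1+\xi+\xi/w_0)(1+2\xi K^2)\le1+\epsilon.$$

Define a *rounded game* with exponents $(1+\epsilon)\boldsymbol k$. Scales must be integer powers of $\rho$, and the cost is rounded up to such a power after every round. Let $\hat{\mathcal G}$ be its safe set. Both changes only hinder nature, which gives the first inclusion.

For the second, take a winning strategy for nature in the original game with exponents $\boldsymbol k$, and round its scales up. Every position it reaches has a due class. By (3), the costs $\tilde c_j$ obtained by rounding only the scales satisfy $\tilde c_j\le(1+\xi+\xi/w_0)c_j$. By (4), the fully rounded costs satisfy:

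$$\begin{aligned}\hat c_j&\le\sum_{i\le j}\rho^{j-i+1}(\tilde c_i-\tilde c_{i-1})\\ &\le(1+\xi+\xi/w_0)\,c_j\Big[1+\sum_{i\ge0}(\rho^{i+1}-1)(1-1/K)^i\Big].\end{aligned}$$

The last sum is at most $2\xi K^2$, so $\hat c_j\le(1+\epsilon)c_j$. Every class due in the original game is thus due in the rounded game. Every legal menu of the rounded game is then legal in the original, and nature's strategy still wins.

At a rounded position with a due class, other than the root, each held server satisfies $w_0t\le w_0u_s\le c<2Kw_0t$. Up to scaling by $\rho$, there are only exponentially many such positions. By (2), testing whether one follows another amounts to testing whether a power of $\rho$ lies in one of at most $S+1$ intervals, for each choice of $\boldsymbol m$ and $H'$. Repeatedly mark a position if the vectors with no marked successor fail to support its due classes. Each test is a linear program of exponential size. The marked positions are exactly the losing ones.

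(b) For each vertex $x$ of $A$, create $z+1$ *question servers*. For each pair $(x,y)$, with $y$ a vertex of $B$, create $z+1$ *answer servers*. There are three kinds of classes.

1. For each $x$, one class is served only by the question servers of $x$, in heavy modes.
2. For each question server $s$ of $x$, one class is served by $s$ in a light mode, and by the answer servers of all pairs $(x,y)$ in heavy modes.
3. For each set of one or two answer servers whose pairs do not form a partial homomorphism, one class is served only by these servers, in light modes.

Heavy modes have mean length 2 and index $z+3$, and light modes last one slot. Set $\lambda_n=1/(3N)$. A menu then supports a set of classes exactly when each of them is served by some vector on it. In that case it does so strictly, so $\boldsymbol\lambda$ is generic.

Suppose a $z$-pebble strategy $\mathcal F$ exists, and let $k=(z+1)(z+2)$. By (3), at most $z$ servers are held whenever the classes are due. The scheduler offers one vector per class, each using a single server. It maintains that the pairs of the held answer servers form a member $f$ of $\mathcal F$.

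For a class of the first kind, some question server is free. For the third kind, some server is free because $f$ is a partial homomorphism. For the second kind, the scheduler uses $s$ if it is free. Otherwise fewer than $z$ answer servers are held, so $f\cup\{(x,y)\}\in\mathcal F$ for some $y$, and it uses a free server of that pair. Every move of nature preserves the invariant. Hence $\kappa\ge z^2+3z+2$.

Conversely, suppose some $k>z^2+3z-1$ is achievable, so that the root is winning. If nature holds at most $z$ servers and lets $t'\to\infty$, then $c'/t'$ tends to at most $z(z+3)-1<k$. Thus nature can keep all classes due.

Let $\mathcal F$ consist of all subsets of the pairs held at winning positions where the classes are due. These are partial homomorphisms, because the classes of the third kind must be served. Take $f\in\mathcal F$ with fewer than $z$ pairs, and a vertex $x$. A good menu at the corresponding position uses a question server $s$ of $x$ in a heavy mode. Nature holds $s$ and one answer server for each pair of $f$. The next good menu must serve the class of $s$ through an answer server of some pair $(x,y)$. Nature holds this server in place of $s$. Using large scales in both moves shows that $f\cup\{(x,y)\}\in\mathcal F$.

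So $\mathcal F$ is a $z$-pebble strategy. If none exists, then $\kappa\le z^2+3z-1$. An estimate within 1 separates the two cases. □

Since P is strictly contained in EXPTIME, part (b) rules out a polynomial time algorithm without any unproved assumption.

## VIII. Conclusions

For generic arrival rates, we determined which backlog tail exponents can be achieved by asynchronous servers with hidden, non-preemptive frame lengths, and the least power needed to achieve them. The linear program for stability remains valid once it is restricted to the safe vectors of a deterministic game. The game reduces to a minimum cut in unconstrained systems whose tails depend only on the server. In general it produces effects at several time scales and is provably intractable.

Our algorithm is centralized and uses the arrival rates. The results concern exponents, so they do not decide whether the moment of exactly the critical order is finite. Boundary arrival rates, unknown rates, and the growth of backlog as power approaches its minimum remain open.
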